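# The Cost of Self-Discharge in Two-Scale Stochastic Control, With and Without Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When batteries leak, the optimality gap guaranteed by Lyapunov-based storage control has a floor that no battery size removes. For the two-scale online control (TS-OC) of smart-grid powered multipoint systems, the floor has order $\sqrt\epsilon$, where $\epsilon$ is the fraction of stored energy lost per planning interval. This paper determines how far it can be lowered for i.i.d. inputs, small leakage and large batteries. In the worst case only the constant can be improved. For regular systems, whose charging decisions are unique and respond smoothly to the shadow price, the least cost of leakage is instead asymptotic to a constant times $\epsilon^{2/3}$. A scheme that knows the input laws attains this, whereas TS-OC loses at least order $\sqrt\epsilon$ under every admissible tuning. The constant is characterized for any number of base stations and any forecast horizon for the slow-timescale states. For one battery without forecasts, it is given by the first zero of the Airy function. If the randomness is slow and fully foreseen, it is given by the variance of Chernoff's distribution, and is smaller by the factor $1.8628\ldots$. In regular systems, forecasts of $o(\epsilon^{-2/3})$ intervals give no first-order gain.

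## I. Introduction

Base stations (BSs) with renewables and batteries can lower their bills by moving energy across time. Harvests and ahead-of-time prices change slowly, while channels and real-time prices change quickly. Stored energy also leaks, so a reserve held against uncertainty has a running cost.

Wang, Chen, Chen, Huang and Giannakis [1] developed TS-OC for coordinated multipoint (CoMP) systems with these features, extending the single-scale analysis of Qin *et al.* [2]. With perfect batteries, their optimality gap vanishes as the capacity grows. With leakage it does not. Those analyses leave open whether the floor comes from the proof, from the algorithm, or from causality itself. Predictive scheduling is also named in [1] as a future direction.

Several works treat related limits. Anunrojwong, Kumar and Kumar [3] obtain regret exponents for lossless storage over a finite horizon. Asgari and Neely [4] bound regret for leaky storage against a policy class under adversarial inputs. In queueing, Kim and Randhawa [5] show that dynamic pricing turns a square-root loss into a cube-root loss. Their mechanism is the closest precedent for our exponent and for the scalar causal limit. Lookahead thresholds for admission control appear in [6], [7]. Anticipating and causal pursuit of a Brownian path, without a holding cost, are compared in [8], [9]. To our knowledge, none of these works determines the cost of leakage, or treats a controller that foresees one timescale but not the other.

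The contributions of this paper, all for i.i.d. inputs, are as follows.

- With large batteries and small leakage, a two-price example forces on every causal controller a gap that is within a factor 30 of the best value of the bound in [1].
- For regular systems with capacity much larger than $\epsilon^{-1/3}$, the cost of leakage is determined to first order as $\epsilon\to0$. It has order $\epsilon^{2/3}$, and its constant solves a Brownian control problem in which part of the noise is seen ahead.
- For one battery, this constant is evaluated with no foresight and with complete foresight. Two-sided bounds are given when only a share of the noise can be foreseen.
- TS-OC is shown to lose at least order $\sqrt\epsilon$ on every regular system.

Section II gives the models, and Section III the control scheme. Section IV analyzes performance. Section V works out examples, and Section VI concludes.

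*Notation.* A prime denotes transpose, $\mathbf 1$ is the all-one vector, and $y^\pm=\max\{\pm y,0\}$ entrywise. In discrete or continuous time, $\langle Y\rangle$ is the limit superior of the time averages of $\mathbb E Y$. The letter $M$ denotes constants that do not depend on $\epsilon$.

## II. System Models

### A. Two-Scale Energy Trading

We use the model of [1], with $I$ BSs and intervals of $T$ slots. The *slow state* $\omega_n$ of interval $n$ consists of the ahead-of-time prices $\alpha_n^{\rm lt}>\beta_n^{\rm lt}\ge0$ and the harvests $A_n$. The *fast state* $\xi_t$ of slot $t$ consists of the real-time prices $\alpha_t^{\rm rt}>\beta_t^{\rm rt}\ge0$ and the channels. Both sequences are i.i.d., and they are mutually independent. Prices and harvests are bounded, and $\bar\alpha$ is the largest real-time purchase price.

Before seeing the fast states of interval $n$, the controller orders $E_n\in[0,E^{\max}]^I$. The cap is added here to keep costs bounded. In slot $t$, it chooses a charge $p(t)\in[-P,P]^I$ and a consumption $d(t)\in\mathcal D(\xi_t)$. Here $\mathcal D(\xi_t)\subset[0,P_g^{\max}]^I$ is the compact set, assumed nonempty, of consumptions of beamformers that meet the users' quality targets. With $G(y)=\alpha y^+-\beta y^-$ at the relevant prices, the interval costs

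$$c_n=\sum_{i}\Big\{G_n^{\rm lt}(E_{n,i}-A_{n,i})+\sum_{t=nT}^{(n+1)T-1}G_t^{\rm rt}\big(d_i(t)+p_i(t)-E_{n,i}/T\big)\Big\}.$$

### B. Energy Storage with Leakage

The state of charge obeys $C(t+1)=\eta C(t)+p(t)\in[0,C^{\max}]^I$, with $C(0)=0$. Put $\epsilon=1-\eta^T$ and $B_n=C(nT)$. Let $x_n$ be the sum of $p(t)$ over interval $n$. Then

$$B_{n+1}=(1-\epsilon)B_n+x_n+\iota_n,\qquad |\iota_{n,i}|\le\epsilon TP,\qquad \epsilon B_{n,i}\le TP. \tag{1}$$

### C. Forecasts and Benchmarks

A controller with *forecast* $L\in\{0,1,\ldots,\infty\}$ knows $\omega_0,\ldots,\omega_{n+L}$ during interval $n$. It sees fast states as they occur. It may use the input laws and an independent random seed. Its cost per slot is $\Phi=\langle c_n\rangle/T$, and $\Phi_L$ denotes the infimum of this cost. Thus $\Phi_0$ is the causal optimum. If the fast states are deterministic, $\Phi_\infty$ is the fully clairvoyant optimum.

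TS-OC has a weight $V>0$ and a shift $\Gamma$, and every admissible pair satisfies $\Gamma\le-V\bar\alpha$. As $\epsilon\to0$, the gap bound of [1, Thm. 1] is therefore at least $(1-o(1))I[TP^2/(2V)+(1-\eta)\bar\alpha^2V]$. At the minimizing $V$, equality holds asymptotically for the smallest admissible capacity. The best value of that bound is thus

$$(\sqrt2+o(1))\,I\bar\alpha P\sqrt\epsilon. \tag{2}$$

**Remark 1.** The benchmark in [1, Prop. 2] is said to include controllers that know all future realizations. This cannot extend to random fast states. Take $I=T=\eta=1$, no harvest, and load $10P\le E^{\max}$. Let $\alpha^{\rm lt}=2$, let $\alpha^{\rm rt}$ be uniform on $\{1,3\}$, and let both selling prices be $1/2$. A causal controller pays at least $20P-3P$ per slot. One that sees $\alpha^{\rm rt}$ before ordering pays at most $15P$. This holds for every capacity, while the bound in [1] tends to zero as the capacity grows. We therefore restrict forecasts to the slow states.

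### D. Shadow Prices and Regularity

A *rule* makes the decisions of one interval causally, possibly at random, and ignores the state of charge. For $\mu\in\mathbb R^I$, the least value of $\mathbb E[c-\mu'x\mid\omega]$ over rules is

$$g(\mu,\omega)=\min_E\Big\{\sum_iG^{\rm lt}(E_i-A_i)+T\,\mathbb E_\xi\min_{d,p}\Big[\sum_iG^{\rm rt}(d_i+p_i-E_i/T)-\mu'p\Big]\Big\}. \tag{3}$$

Let $\pi_\mu$ be the minimizing rule, with fixed measurable tie-breaking, and let $x(\mu)$ be its net charge. Write $\bar g(\mu)=\mathbb Eg(\mu,\omega)$ and $\bar x(\mu)=\mathbb Ex(\mu)$. In interval $n$, TS-OC applies $\pi_\mu$ with $\mu=-(B_n+\Gamma\mathbf 1)/V$.

A system is *regular* if some $\lambda\in(0,\infty)^I$ satisfies the following conditions.

- **(R1)** At $\mu=\lambda$, the minimizing $E$ in (3), and the minimizing $p$ given that $E$, are almost surely unique.
- **(R2)** As $s\to0$, $\bar x(\lambda+s)=Ks+o(|s|)$ with $K$ symmetric positive definite, and $\mathbb E|x(\lambda+s)-x(\lambda)|=O(|s|)$.
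- **(R3)** $\Sigma:=\operatorname{Cov}x(\lambda)\ne0$.

Examples are given in Section V. Since $\bar x$ is a subgradient of the convex function $-\bar g$,

$$\bar g(\lambda+s)=\bar g(\lambda)-\tfrac12s'Ks+o(|s|^2). \tag{4}$$

The *ideal cost* $\Phi^\circ=\bar g(\lambda)/T$ is the optimum when the batteries are only required to have zero mean charge. We call $\Phi_L-\Phi^\circ$ the cost of leakage.

Let $z_n$ be the net charge of $\pi_\lambda$ on the states of interval $n$. These vectors are i.i.d., bounded and centered. Their covariance splits into a slow and a fast part:

$$\Sigma_s=\operatorname{Cov}\mathbb E[z_n\mid\omega_n],\qquad \Sigma_f=\Sigma-\Sigma_s.$$

Let $\mathcal H_n$ be generated by the seed, all slow states, and the fast states before interval $n$. For any controller, define

$$r_n=\mathbb E[c_n-\lambda'x_n\mid\mathcal H_n]-g(\lambda,\omega_n)\ge0,\qquad v_n=\mathbb E[x_n-z_n\mid\mathcal H_n].$$

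Also put $\psi(s,\omega)=g(\lambda,\omega)-g(\lambda+s,\omega)-s'\mathbb E[x(\lambda)\mid\omega]$. This function is convex in $s$ and lies in $[0,M|s|]$. By (4), its mean is $\frac12s'Ks+o(|s|^2)$.

**Lemma 1.** *In a regular system, uniformly over controllers and forecasts:*

1. $T(\Phi-\Phi^\circ)=\langle r_n+\epsilon\lambda'B_n\rangle+O(\epsilon)$.
2. $r_n\ge s'v_n-\psi(s,\omega_n)$ *for all $s$.*
3. *For each $\delta>0$ there is $M_\delta$ with* $\mathbb E|x_n-z_n|^2\le\delta+M_\delta\mathbb Er_n$.

*Proof.* We have $\mathbb Ec_n=\bar g(\lambda)+\mathbb Er_n+\lambda'\mathbb Ex_n$, so summing (1) gives part 1. In interval $n$, the controller acts as a rule whose seed is everything else it knows. Comparing it with (3) at $\mu=\lambda+s$ gives part 2.

For part 3, consider a sequence of rules with a common seed and $\mathbb Er\to0$. The quantity $\mathbb Er$ is the sum of the expected excesses in the outer and inner minimizations of (3). Along a subsequence, all these excesses tend to zero almost surely. Compactness, continuity and (R1) give convergence first of $E$ and then of each $p(t)$. Hence $\mathbb E|x-z|^2\to0$. Since $x-z$ is bounded, part 3 follows. ∎

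## III. Dynamic Resource Management Scheme

Throughout this section the system is regular, and $h=\epsilon^{1/3}$. We measure energy in units of $1/h$ and time in units of $1/h^2$ intervals.

### A. A Partly Foreseen Brownian Problem

Let $W^s$ and $W^f$ be independent Brownian motions with covariances $\Sigma_s$ and $\Sigma_f$, and let $W=W^s+W^f$. For $\ell\in[0,\infty]$, an *$\ell$-control* is a process

$$X(t)=X(0)+W(t)+\int_0^tu(s)\,ds$$

in which $X(t)$ and $u(t)$ depend only on an independent seed, on $W^s$ up to time $t+\ell$, and on $W^f$ up to time $t$. With $\|u\|^2=u'K^{-1}u$, define

$$J(\ell)=\inf\big\{\langle\tfrac12\|u\|^2+\lambda'X\rangle:\ X\ge0\big\}. \tag{5}$$

We also need a version with Lipschitz costs. Let

$$\phi_R(u)=\max_{q'Kq\le R^2}\big(q'u-\tfrac12q'Kq\big),\qquad f_R(y)=\lambda'y^++R\,\mathbf 1'y^-.$$

Thus $\phi_R(u)$ equals $\frac12\|u\|^2$ for $\|u\|\le R$, and $R\|u\|-R^2/2$ otherwise. Let $J_R(\ell)$ be the infimum of $\langle\phi_R(u)+f_R(X)\rangle$ over $\ell$-controls, with no sign constraint.

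**Lemma 2.** *We have $J(\ell)=\sup_RJ_R(\ell)<\infty$. Moreover, $J(\ell)$ is approached by $\ell'$-controls for which $X(0)$ depends only on the seed and $X$ stays in some cube $[a,H]^I$ with $a>0$. Here $\ell'=0$ if $\ell=0$, and $\ell'<\ell$ otherwise.*

*Proof.* See Appendix A. ∎

Group the intervals into *blocks* of $m=\lceil h^{-19/10}\rceil$, and put $\Delta=mh^2\sim h^{1/10}$. Block $k$ corresponds to the Brownian times $[k\Delta,(k+1)\Delta]$. Write $\sum_{(k)}$ for a sum over its intervals.

**Lemma 3.** *The states and $(W^s,W^f)$ can be coupled, independently across blocks, so that*

$$D_k:=h\textstyle\sum_{(k)}z_n-[W((k+1)\Delta)-W(k\Delta)]\quad\text{satisfies}\quad\mathbb E|D_k|^2=o(\Delta^2).$$

*Using a seed, either side can be simulated from the other block by block, with the slow part simulated from the slow part alone.*

*Proof.* Let $S$ be a sum of $m$ independent, centered, uniformly bounded vectors. Yurinskii's coupling [10, Ch. 10] gives a centered Gaussian $N$ with the same covariance such that $\Pr(|S-N|>3\delta)=O(b\log(1/b))$ as $b=m/\delta^3\to0$. Taking $\delta=m^{9/20}$ and using fourth moments gives $\mathbb E|S-N|^2=O(m^{9/10})$.

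Apply this to $\sum_{(k)}\mathbb E[z_n\mid\omega_n]$, which yields the slow Gaussian. Then, conditionally on the slow states and that Gaussian, apply it to $\sum_{(k)}(z_n-\mathbb E[z_n\mid\omega_n])$. Optimal quadratic couplings can be selected measurably [11, Cor. 5.22].

The second sum has conditional covariance $m\hat\Sigma$, where $\mathbb E|\hat\Sigma-\Sigma_f|=O(m^{-1/2})$. Replacing $\hat\Sigma$ by $\Sigma_f$ adds a mean square error of order $m\,\mathbb E|\hat\Sigma^{1/2}-\Sigma_f^{1/2}|^2=O(\sqrt m)$. Fill in the paths with independent Brownian bridges. Then $\mathbb E|D_k|^2=O(h^2m^{9/10})=O(h^{0.29})$.

By construction, the pair (slow states, $W^s$) is independent of the fast states, and it is also independent of $W^f$. Sampling from the conditional laws therefore gives both simulations. ∎

### B. Tracking Algorithm

Suppose that $Lh^2\to\ell$ and $hC^{\max}\to\infty$.

- **Initialization:** Select a control $X\in[a,H]^I$ from Lemma 2. Simulate $W^s$ and $W^f$ from the known states as in Lemma 3.
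- **Price update:** At the start of block $k$, set $b_k=hB_{km}$ and $U_k=(X(k\Delta)-b_k)/\Delta$. Round $K^{-1}U_k$ to a nearest point $q_k$ of $h\mathbb Z^I$.
- **Planning, balancing and beamforming:** Apply $\pi_{\lambda+hq_k}$ in every interval of the block.
- **Battery protection:** Move each $p_i(t)$ toward zero just enough to keep $C_i(t+1)\in[0,(H+1)/h]$. The real-time market absorbs the difference.

**Remark 2.** The scheme solves the same subproblems as TS-OC, but at a different shadow price. Unlike TS-OC, it uses the input laws to set that price. The lower bounds below hold even when the laws are known.

## IV. Performance Analysis

### A. The Square-Root Floor

We first show that, without regularity, the order of (2) cannot be improved.

**Proposition 1.** *For all $I,T,P,\bar\alpha,C^{\max}$ and $\eta\in(0,1)$, there is a system with deterministic fast states for which*

$$\Phi_0-\Phi_\infty\ge I\bar\alpha P\Big(0.048\sqrt\epsilon-3\epsilon-\frac{TP}{16\,C^{\max}}\Big).$$

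*Proof.* See Appendix B. ∎

When $\epsilon\to0$ and $C^{\max}\gg TP/\sqrt\epsilon$, the right side eventually exceeds $1/30$ of (2). TS-OC also pays this order relative to the ideal cost on every regular system.

**Proposition 2.** *For a regular system there is $\kappa>0$ such that, for small $\epsilon$, TS-OC costs at least $\Phi^\circ+\kappa\sqrt\epsilon$ for every capacity and every admissible $(V,\Gamma)$.*

*Proof.* See Appendix C. ∎

### B. Asymptotic Optimality

The next two results match.

**Proposition 3.** *In a regular system, let $\epsilon\to0$ with $Lh^2\to\ell$ and $hC^{\max}\to\infty$. The tracking algorithm is feasible for small $\epsilon$, and its cost satisfies*

$$\limsup\,T(\Phi-\Phi^\circ)/h^2\le\langle\tfrac12\|u\|^2+\lambda'X\rangle.$$

*Proof.* See Appendix D. ∎

**Proposition 4.** *In a regular system, let $\epsilon\to0$ with $Lh^2\to\ell$. For any capacities, $\liminf T(\Phi_L-\Phi^\circ)/h^2\ge J(\ell)$.*

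*Proof.* See Appendix E. ∎

To evaluate (5), let $\gamma(\theta)$ denote $J(\infty)$ for $I=K=\lambda=\Sigma=1$ and $\Sigma_s=\theta$. Let $a_1=-2.33810\ldots$ be the first zero of the Airy function. For a two-sided standard Brownian motion, $\mathcal Z=\arg\max_t\{W(t)-t^2\}$ has Chernoff's distribution, with $\mathbb E\mathcal Z^2=0.263559\ldots$ [12]. Put

$$\gamma_0=2^{-1/3}|a_1|=1.85575\ldots,\qquad\gamma_1=3\cdot2^{1/3}\,\mathbb E\mathcal Z^2=0.99619\ldots$$

**Proposition 5.** *We have $\gamma(0)=\gamma_0$ and $\gamma(1)=\gamma_1$. For all $\theta\in[0,1]$,*

$$\max\{(1-\theta)^{1/3}\gamma_0,\ \gamma_1\}\le\gamma(\theta)\le\gamma_0-0.24\,\theta. \tag{6}$$

*Proof.* See Appendix F. ∎

### C. Main Theorem

**Theorem 1.** *Fix a regular system. Let $\epsilon\to0$ with $C^{\max}\epsilon^{1/3}\to\infty$ and $L\epsilon^{2/3}\to\ell\in[0,\infty]$. Then*

$$\Phi_L=\Phi^\circ+\frac{J(\ell)+o(1)}{T}\,\epsilon^{2/3},\qquad 0<J(\ell)<\infty.$$

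*If $I=1$ and $\theta=\Sigma_s/\Sigma$, then*

$$J(0)=\gamma_0\Big(\frac{\lambda^2\Sigma^2}{K}\Big)^{1/3},\qquad J(\infty)=\gamma(\theta)\Big(\frac{\lambda^2\Sigma^2}{K}\Big)^{1/3}.$$

*Proof.* The expansion follows from Lemma 2 and Propositions 3 and 4.

For $I=1$, measure time in units of $t_*=(\Sigma/(K\lambda)^2)^{1/3}$ and $X$ in units of $\sqrt{\Sigma t_*}$. This normalizes (5) and extracts the stated factor. Next, $W^s$ equals $\theta W$ plus a Brownian motion independent of $W$, which can be placed in the seed. Hence $J(0)$ does not depend on $\theta$, and its normalized value is $\gamma(0)$.

For positivity with general $I$, keep one coordinate with $\Sigma_{ii}>0$, reveal all the noise, and use $\|u\|^2\ge u_i^2/K_{ii}$. This gives $J(\ell)\ge\gamma_1(\lambda_i^2\Sigma_{ii}^2/K_{ii})^{1/3}$. ∎

Under the hypotheses of the theorem, the following consequences hold.

1. By Proposition 2, the cost of TS-OC above $\Phi^\circ$ exceeds that of the best causal controller by a factor of order at least $\epsilon^{-1/6}$.
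2. For one battery and deterministic fast states,
$$\frac{\Phi_0-\Phi^\circ}{\Phi_\infty-\Phi^\circ}\to\frac{\gamma_0}{\gamma_1}=1.8628\ldots,$$
whatever the regular input law. To match a clairvoyant, a causal controller needs a battery that leaks $(\gamma_0/\gamma_1)^{3/2}\approx2.54$ times more slowly.
3. A forecast $L\ll\epsilon^{-2/3}$ has no first-order value, while $L\gg\epsilon^{-2/3}$ is as good as an infinite one to first order. For one battery, (6) shows that these two regimes differ exactly when $\Sigma_s>0$.

## V. Numerical Examples

The values below are evaluations of Theorem 1, not simulations. Take one BS with load $P$, no harvest, $E^{\max}\ge2TP$, and $\alpha^{\rm lt}$ uniform on $[3,5]$. Fix $\delta\in[0,1/2]$. Let $(\alpha^{\rm rt},\beta^{\rm rt})$ equal $(7,1)$ with probability $1-\delta$, and $(2,1)$ or $(7,6)$ with probability $\delta/2$ each.

Put $e=E/T-P$. For $\mu$ near 4 and $|e|\le P$, the optimal charges in the three cases are $e$, $P$ and $-P$. The objective in (3), per slot, has slope $\alpha^{\rm lt}-(1-\delta)\mu-4\delta$ in $e$ on $[-P,P]$, and positive slope beyond. So $e=\pm P$ according to the sign of that slope. The system is regular, with

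$$\lambda=4,\quad K=TP(1-\delta)^2,\quad\Sigma_s=T^2P^2(1-\delta)^2,\quad\Sigma_f=TP^2\big(1-(1-\delta)^2\big).$$

For $\delta=0$, the ideal cost is $3.5P$. To first order, leakage adds about $4.676P\epsilon^{2/3}$ without forecasts and $2.510P\epsilon^{2/3}$ with complete foresight.

For $\delta=1/2$, the slow share is $\theta=T/(T+3)$. With $T=5$, as in the tests of [1], (6) shows that long forecasts of the slow state asymptotically remove between 8% and 28% of the cost of leakage.

## VI. Conclusions

For i.i.d. inputs, small leakage and large batteries, the square-root floor of two-scale Lyapunov control is unavoidable in the worst case. On regular systems the cost of leakage follows a two-thirds law instead, and forecasts of the slow states change only its constant. Closed forms for $\gamma(\theta)$ with $0<\theta<1$, and for $J(\ell)$ with $0<\ell<\infty$, remain open. So does the rate of convergence in Theorem 1.

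## Appendix

### A. Proof of Lemma 2

*Absorbing the noise.* Fix $a>0$, and consider

$$dY_i=w_i\,dt+dW_i,\qquad w_i=-Y_i/(a^2-Y_i^2)^2.$$

If $\Sigma_{ii}=0$, take $Y_i=0$. Otherwise $Y_i$ never leaves $(-a,a)$, and it has invariant density proportional to $\exp\{-1/(\Sigma_{ii}(a^2-y^2))\}$. The drift has derivative at most $-a^{-4}$, so solutions contract and a joint invariant law exists. Draw $Y(0)$ from this law using the seed. Then $w$ is stationary and continuous, with all moments finite. Since $Y+a\mathbf 1$ is a nonnegative $0$-control, $J_R\le J<\infty$.

*Projection.* Take $R\ge1$ and an $\ell$-control $(X,u)$ with penalized cost at most $J_R+1/R$. For $H>10a\lambda'\mathbf 1$, let $\Pi$ be the $\|\cdot\|$-projection onto $\mathcal S=\{y\ge2a\mathbf 1:\lambda'y\le H\}$. Put

$$y=X-Y+4a\mathbf 1,\qquad Z=\Pi y,\qquad \mathcal B=\{\min_iX_i<-a\ \text{ or }\ \lambda'X^+\ge H/2\}.$$

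Markov's inequality gives $\langle1_{\mathcal B}\rangle\le(J+1)/\min\{Ra,H/2\}$.

The path $y$ is absolutely continuous with derivative $u-w$. Off $\mathcal B$, it lies in the interior of $\mathcal S$. Since $\Pi$ is a contraction, $v=w+\dot Z$ satisfies $\|v\|\le\|u\|+2\|w\|1_{\mathcal B}$.

Let $\tilde y=\max\{y,2a\mathbf 1\}$. Then $\lambda'\Pi\tilde y\le\lambda'\tilde y$ and $0\le\tilde y-y\le X^-$. For large $R$, it follows that $\lambda'Z\le f_R(X)+5a\lambda'\mathbf 1$.

*Averaging.* Multiply $Z-2a\mathbf 1$ by $\min\{t,1\}$, and put $Z=2a\mathbf 1$ for $t<0$. This changes no long-run average. Let a bar denote the average over $[t-2\tau,t-\tau]$, and set $\hat X=Y+\bar Z$. This is a bounded $(\ell-\tau)^+$-control with $\hat X\ge a\mathbf 1$, and $\hat X(0)$ depends only on the seed. Its drift satisfies

$$\|\hat u\|\le\|w\|+\operatorname{diam}(\mathcal S)/\tau,\qquad\hat u=\bar v+(w-\bar w)\quad\text{for }t>1+2\tau.$$

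By the first relation, $\sup_t\mathbb E[\frac12\|\hat u\|^2-\phi_R(\hat u)]\to0$ as $R\to\infty$ with $a,\tau,H$ fixed.

The function $\sqrt{2\phi_R}$ is nondecreasing and 1-Lipschitz in the norm. So for $\delta\in(0,1]$, $\|u_1\|\le\|u_2\|+b$ implies $\phi_R(u_1)\le(1+\delta)\phi_R(u_2)+b^2/\delta$. Apply this twice, together with Jensen's inequality. The cost of $\hat X$ in (5) is then at most

$$(1+\delta)^2\Big(J_R+\frac1R\Big)+6a\lambda'\mathbf 1+\frac{\langle\|w-\bar w\|^2\rangle}{\delta}+\frac8\delta\langle\|w\|^4\rangle^{1/2}\langle1_{\mathcal B}\rangle^{1/2}+o_R(1).$$

Choose $\delta,a,\tau$ small and then $H,R$ large, in this order. The bound exceeds $\sup_RJ_R$ by as little as we wish. This proves the lemma for finite $\ell$, after renaming the upper bound on $\hat X$ as $H$.

*The case $\ell=\infty$.* Choose a large $t_0$, and taper $\bar Z$ to $2a\mathbf 1$ during $[t_0-1,t_0]$. The added cost is bounded independently of $t_0$. When computing $\bar Z$ on $[0,t_0]$, replace the increments of $W^s$ after $t_0$ by an independent copy from the seed. This preserves the law of the control on $[0,t_0]$.

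Repeat the construction with period $t_0$ and fresh seeds, keeping the same process $Y$. By stationarity, all periods have the same law. The result is a $t_0$-control whose extra cost is arbitrarily small. ∎

### B. Proof of Proposition 1

Give each BS its own user on a fixed orthogonal channel, with least consumption $P$, no harvest, and $E^{\max}\ge2TP$. The BSs decouple, so consider one. Choose units with $\bar\alpha=TP=1$. A cost per interval in these units becomes a cost per slot after multiplication by $\bar\alpha P$.

Let $\alpha^{\rm rt}=1$, and let both selling prices be $1/2$. Let $\alpha_n^{\rm lt}$ equal $l=7/8$ or $1$ with equal probability, and put $\delta=1/8$. Write $z_n=1$ for the low price and $z_n=-1$ for the high price.

We have $c_n\ge\alpha_n^{\rm lt}(1+x_n)$. Equality is attainable whenever $p(t)$ is constant over the interval. It therefore suffices to compare values of

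$$\Lambda:=\langle\alpha_n^{\rm lt}x_n\rangle+\delta/2=\langle\delta(x_n-z_n)^++lx_n\rangle.$$

*Causal controllers.* Put $N=\sqrt{\delta/(l\epsilon)}$, and for $b\ge-1$ let $f(b)=\frac{\delta N}3[(1-\frac{b+1}N)^+]^3$. Its derivative lies in $[-\delta,0]$, so (1) gives

$$f(B_{n+1})\ge f(B_n+z_n)-\delta(x_n-z_n)^+-\delta\epsilon.$$

The sign $z_n$ is independent of $B_n$, and $f''$ is convex. Hence

$$\mathbb E[f(B_n+z_n)-f(B_n)]\ge\tfrac12\mathbb Ef''(B_n)\ge\sqrt{\delta l\epsilon}-l\epsilon(\mathbb EB_n+1).$$

Sum over $n$, and use $x_n\ge B_{n+1}-B_n+\epsilon B_n-\epsilon$. This gives $\Lambda\ge\sqrt{\delta l\epsilon}-2\epsilon$.

*A clairvoyant.* Pair each low-price interval $n$ with interval $n+\tau$, where $\tau$ is the first $j$ such that $z_{n+1}+\dots+z_{n+j}=-1$. Any two pairs are nested or disjoint. Keep a pair if $\epsilon\tau\le\delta$ and its partial sums, including the empty one, stay below $\lfloor C^{\max}\rfloor$. By gambler's ruin, the second condition fails with probability at most $1/C^{\max}$.

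For each kept pair, charge at rate $P$ in interval $n$, and discharge at rate $(1-\epsilon)^\tau P$ in interval $n+\tau$. This removes exactly what remains of that charge. Each pair holds between 0 and 1 unit, and at most $\lfloor C^{\max}\rfloor$ kept pairs overlap. So the schedule is feasible.

A kept pair earns $(1-\epsilon)^\tau-l\ge\delta-\epsilon\tau$. Since $\Pr(\tau>2k-1)=\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$, we have $\Pr(\tau>t)\le\sqrt{2/(\pi(t-1))}$ for $t>1$. Therefore

$$\Lambda\le\tfrac12\mathbb E\min\{\delta,\epsilon\tau\}+\frac\delta{2C^{\max}}\le\frac\epsilon2+\sqrt{\frac{2\delta\epsilon}\pi}+\frac1{16C^{\max}}.$$

The proposition follows because $\sqrt\delta\,(\sqrt l-\sqrt{2/\pi})>0.048$. ∎

### C. Proof of Proposition 2

The value of $r_n$ under the rule $\pi_{\lambda+s}$ is

$$\varrho(s,\omega)=g(\lambda+s,\omega)-g(\lambda,\omega)+s'\mathbb E[x(\lambda+s)\mid\omega].$$

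By (4) and (R2),

$$0\le\varrho(s,\omega)\le M|s|,\qquad\mathbb E\varrho(s,\omega)=\tfrac12s'Ks+o(|s|^2). \tag{7}$$

Since $\bar g$ is concave, this mean is nondecreasing along rays. It is therefore at least a positive multiple of $\min\{|s|^2,1\}$.

TS-OC uses $s_n=(b-B_n)/V$, where $b=-\Gamma\mathbf 1-V\lambda\ge V(\bar\alpha\mathbf 1-\lambda)$. Here $\lambda_i<\bar\alpha$. Indeed, $\mu_i>\bar\alpha$ forces $x_i(\mu)=TP$, which (R2) excludes near $\lambda$.

Suppose that $\Phi-\Phi^\circ\le o(\sqrt\epsilon)$ along some sequence. Lemma 1 then gives

$$\langle\min\{|s_n|^2,1\}\rangle=o(\sqrt\epsilon),\qquad\epsilon\langle|B_n|\rangle=o(\sqrt\epsilon). \tag{8}$$

When $|s_n|$ is small, $|B_n|$ is at least a positive multiple of $V$. So (8) implies $V\sqrt\epsilon\to0$.

Choose $i$ with $\Sigma_{ii}>0$, and put $y_n=\sqrt\epsilon(B_{n,i}-b_i)$. Eventually $|y_n|\le|s_n|$. The increment $\delta_n=y_{n+1}-y_n$ is $O(\sqrt\epsilon)$, and

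$$|\mathbb E[\delta_n\mid B_n]|\le M\sqrt\epsilon\,\big(\min\{|s_n|,1\}+\epsilon|B_n|+\epsilon\big).$$

Now take expectations and time averages in

$$\cos y_n-\cos y_{n+1}=\delta_n\sin y_n+\tfrac12\delta_n^2\cos y_n+O(\epsilon^{3/2}).$$

The left side averages to zero. The first term on the right averages to $o(\epsilon)$ by (8). The second averages to $\frac12\epsilon(\Sigma_{ii}+o(1))$ by (8) and part 3 of Lemma 1. This is a contradiction. ∎

### D. Proof of Proposition 3

*Feasibility.* At the start of block $k$, the controller can simulate $W^f$ up to time $k\Delta$, and $W^s$ up to time $k\Delta+(Lh^2-\Delta)^+$. So it knows $X(k\Delta)$ when $h$ is small. Clipping toward zero respects the rate limits, and eventually $(H+1)/h\le C^{\max}$.

*A good event.* Both $X$ and $b_k$ are bounded, so $|U_k|\le M/\Delta$. Thus $q_k$ lies in a fixed grid $\mathcal Q$ of size polynomial in $1/h$, on which $|hq|=O(h^{9/10})$. Let $\mathcal A_k$ be the event that, for all $q\in\mathcal Q$ and all initial segments of block $k$,

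$$\Big|h\sum z_n\Big|\le h^{1/40},\qquad\Big|h\sum\big[x_n(\lambda+hq)-z_n-\bar x(\lambda+hq)\big]\Big|\le h^{1/4},$$

$$\Big|\sum\big[\varrho(hq,\omega_n)-\mathbb E\varrho(hq,\omega_n)\big]\Big|\le h^{1/4}.$$

Uniformity in $q$ is needed because $q_k$ can depend on the slow states of the block itself.

By (R2) and (7), the three expressions have variances $O(h^{1/10})$, $O(h)$ and $O(h^{4/5})$. Their summands are $O(h)$, $O(h)$ and $O(h^{9/10})$. Bernstein's inequality and a union bound give $\Pr(\mathcal A_k^c)=O(h^{10})$.

*The state.* Uniformly in $k$, we have $mh\,\bar x(\lambda+hq_k)=\Delta U_k+o(\Delta)(1+|U_k|)$. The scaled leakage in a block is $O(h\Delta)$. So on $\mathcal A_k$, the scaled state minus the block's accumulated clipping stays within some deterministic $\delta_h=o(1)$ of the linear path from $b_k$ to $X(k\Delta)$.

That path lies in $[0,H+1]^I$. A coordinate of the accumulated clipping rises only when the state is at $0$, and falls only when it is at $H+1$. By induction it stays in $[-\delta_h,\delta_h]$. Hence $b_{k+1}=X(k\Delta)+o(1)$ on $\mathcal A_k$.

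On $\mathcal A_{k-1}\cap\mathcal A_k$, the state in block $k$ therefore stays within $o(1)$ of the segment joining $X((k-1)\Delta)$ to $X(k\Delta)$. This segment lies in $[a,H]^I$, so no clipping occurs. Let $\bar u_k$ be the average of $u$ over block $k$. On the same event,

$$U_{k+1}=\bar u_k-D_k/\Delta+o(1)(1+|U_k|).$$

Off this event, use $|U_{k+1}|\le M/\Delta$. Lemma 3 now gives first $\langle|U_k|^2\rangle=O(1)$, and then

$$\big\langle(\|U_{k+1}\|^2-\|\bar u_k\|^2)^+\big\rangle=o(1). \tag{9}$$

*The cost.* The vector $q_k$ is $\mathcal H_{km}$-measurable, and clipping in a block $k\ge1$ has probability $O(h^{10})$. So $\mathbb Er_n=\mathbb E\varrho(hq_k,\omega_n)+O(h^{10})$. By (7) and the definition of $\mathcal A_k$,

$$\Delta^{-1}\textstyle\sum_{(k)}\mathbb Er_n=\tfrac12\mathbb E\|U_k\|^2+o(1)(1+\mathbb E|U_k|^2).$$

The description of the state, together with $\langle\|u\|^2\rangle<\infty$, also gives $\langle|hB_{\lfloor t/h^2\rfloor}-X(t)|\rangle=o(1)$. Combining these two facts with (9), Jensen's inequality and part 1 of Lemma 1 proves the proposition. ∎

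### E. Proof of Proposition 4

Put $\Lambda=\langle h^{-2}r_n+h\lambda'B_n\rangle$. By Lemmas 1 and 2, it suffices to show $J_R(\ell)\le\Lambda+o(1)$ for each fixed $R$, along any sequence of controllers with $\Lambda=O(1)$. Simulate the states from $(W^s,W^f)$ as in Lemma 3, and run the controller on them.

*Preliminary bounds.* Part 2 of Lemma 1, with $s$ equal to $\pm h$ times each coordinate vector, gives $\langle|v_n|\rangle=O(h)$. The vectors $e_n=x_n-z_n-v_n$ are martingale differences, and part 3 gives $\langle|e_n|^2\rangle=o(1)$.

Put $b_k=hB_{km}$ and $U_k=(mh)^{-1}\sum_{(k)}v_n$. Then $\langle|U_k|\rangle=O(1)$, and (1) gives

$$\langle|hB_n-b_{\lfloor n/m\rfloor}|\rangle=O(\sqrt\Delta). \tag{10}$$

*The cost of drift.* Let $\Psi_k(q)=\Delta^{-1}\sum_{(k)}\psi(hq,\omega_n)$. Part 2 of Lemma 1 gives $\Delta^{-1}\sum_{(k)}r_n\ge q'U_k-\Psi_k(q)$ for all $q$.

For fixed $q$, the mean of $\Psi_k(q)$ tends to $\frac12q'Kq$, and its variance is $O(1/(mh))=o(1)$. Being convex, $\Psi_k$ lies below its interpolant on any grid. Taking a fixed fine grid shows that $\mathbb E\sup_{q'Kq\le R^2}(\Psi_k(q)-\frac12q'Kq)^+\to0$. Thus, uniformly in $k$,

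$$\mathbb E\phi_R(U_k)\le\Delta^{-1}\textstyle\sum_{(k)}\mathbb Er_n+o(1). \tag{11}$$

*A Brownian control.* By (1), $b_{k+1}-b_k=W((k+1)\Delta)-W(k\Delta)+\Delta U_k+\zeta_k$, where

$$\zeta_k=D_k+h\textstyle\sum_{(k)}e_n+h\sum_{(k)}(\iota_n-\epsilon B_n).$$

Define $y_0=0$ and $y_{k+1}=(1-\Delta)y_k+\zeta_k$. Treat the three terms of $\zeta_k$ separately, using orthogonality for the second. This gives

$$\langle|y_k|\rangle\le\mathbb E|D_0|/\Delta+\langle|e_n|^2\rangle^{1/2}+O(h)=o(1).$$

Let $\tilde u=U_k+y_k$ on block $k$, and $\tilde u=0$ at negative times. Then $b_k-y_k=W(k\Delta)+\int_0^{k\Delta}\tilde u$.

The value $\tilde u(t)$ uses $W^f$ up to time $t+\Delta$, and $W^s$ up to time $t+2\Delta+Lh^2$. Put $\tau=2\Delta+(Lh^2-\ell)^+$, or $\tau=2\Delta$ if $\ell=\infty$. Then $\tau\to0$, and $u(t)=\tilde u(t-\tau)$ with $X(0)=0$ defines an $\ell$-control. It satisfies

$$\langle|X(t)-b_{\lfloor t/\Delta\rfloor}|\rangle\le\langle|y_k|\rangle+M\sqrt\Delta+M(\Delta+\tau)\langle|\tilde u|\rangle=o(1).$$

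The functions $\phi_R$ and $f_R$ are Lipschitz, and $b_k\ge0$. So (10) and (11) yield $\langle\phi_R(u)+f_R(X)\rangle\le\Lambda+o(1)$. ∎

### F. Proof of Proposition 5

Here $W$ is a standard scalar Brownian motion. In the lower bounds, Lemma 2 lets us assume that the state is bounded and that its initial value depends only on the seed.

*A causal control.* The function $\chi(y)=\operatorname{Ai}(2^{1/3}y+a_1)$ is the Dirichlet ground state of $-\frac12\partial_y^2+y$ on $(0,\infty)$, with eigenvalue $\gamma_0$. Normalize it in $L^2$. The diffusion $dX=(\dot\chi/\chi)(X)\,dt+dW$ of Ferrari and Spohn [13] stays positive and has invariant density $\chi^2$. Its stationary cost is $\int(\frac12\dot\chi^2+y\chi^2)\,dy=\gamma_0$.

Integration by parts gives $\mathbb EX=2\gamma_0/3$ and $\mathbb EX^2=8\gamma_0^2/15$. So its variance is $\sigma^2=4\gamma_0^2/45$.

*The first lower bound.* Let $\nu=1-\theta>0$. For a standard Brownian motion $\beta$, an adapted drift $v$ and a measurable functional $F\ge0$, the variational inequality of [14] reads

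$$\mathbb E\Big[F\Big(\beta+\int v\Big)+\tfrac12\int_0^tv^2\Big]\ge-\log\mathbb Ee^{-F(\beta)}.$$

Unbounded and infinite $F$ are covered by truncation. Apply it to $W^f/\sqrt\nu$, conditionally on $W^s$ and the seed, and then use Jensen's inequality. This gives

$$\mathbb E\int_0^t(\tfrac12u^2+X)\ge-\nu\log\sup_{y\ge0}\mathbb E\Big[e^{-\nu^{-1}\int_0^t(y+W)};\ y+W\ge0\text{ on }[0,t]\Big].$$

The last expectation is $(\mathcal P_t1)(y)$, where $\mathcal P_t$ is the Dirichlet semigroup of $-\frac12\partial_y^2+y/\nu$. The least eigenvalue of this operator is $\nu^{-2/3}\gamma_0$. We have $\mathcal P_11\le Me^{-y/\nu}\in L^2$, and $\mathcal P_1$ maps $L^2$ boundedly into $L^\infty$. So $\sup_y\mathcal P_t1\le M\exp(-t\nu^{-2/3}\gamma_0)$ for $t\ge2$. Hence $\gamma(\theta)\ge\nu^{1/3}\gamma_0$, and in particular $\gamma(0)=\gamma_0$.

*Complete foresight.* Extend $W$ to negative times using the seed. Let $F$ be the least concave majorant of $-W(t)-t^2/2$ on $\mathbb R$, an object studied by Groeneboom [15]. With $\dot F$ its right derivative, put

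$$X=F+W+t^2/2\ge0,\qquad u=\dot F+t.$$

Concave majorants commute with adding affine functions, so $(X,u)$ is stationary. Up to null sets, $u(0)>q$ exactly when the maximizer of $-W(t)-t^2/2-qt$ is positive. By shifting and scaling, $u(0)$ has the law of $2^{2/3}\mathcal Z$. Also, $X(0)\le\max_t\{-W(t)-t^2/2\}$ has all moments.

Let $(\tilde X,\tilde u)$ be any bounded nonnegative competitor, and put $D=\tilde X-X$. Convexity and integration by parts give, on every path,

$$\int_0^t\big(\tfrac12\tilde u^2+\tilde X-\tfrac12u^2-X\big)\ge\int_0^t(u\dot D+D)=[uD]_0^t+\int_{(0,t]}D\,(-d\dot F).$$

The measure $-d\dot F$ is nonnegative and is carried by $\{X=0\}$, where $D\ge0$. The boundary term has bounded mean. So $X$ is optimal, and $\gamma(\theta)\ge\gamma(1)$ for all $\theta$.

Write $\mathcal E=\frac12\mathbb Eu^2=2^{1/3}\mathbb E\mathcal Z^2$. For each $b>0$, Brownian scaling turns $X$ into a control of cost $b^{-2}\mathcal E+b\,\mathbb EX$. Optimality at $b=1$ forces $\mathbb EX=2\mathcal E$. Thus $\gamma(1)=3\mathcal E=\gamma_1$.

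*The upper bound.* Let $\theta>0$ and write $W^s=\sqrt\theta\beta$. For $\kappa>0$, put

$$N(t)=-\int_t^\infty e^{-\kappa(s-t)}d\beta(s),\qquad\tilde\beta(t)=\beta(t)+2\kappa\int_0^tN.$$

Then $N$ is a stationary Ornstein–Uhlenbeck process of rate $\kappa$ and variance $1/(2\kappa)$, and $dN=-\kappa N\,dt+d\tilde\beta$. Hence $\tilde\beta$ is a standard Brownian motion independent of $N(0)$.

Run the stationary causal control above on $\tilde W=\sqrt\theta\tilde\beta+W^f$, and call its state and drift $(X,\tilde u)$. Relative to $W$, this is an $\infty$-control with drift $\tilde u+2\kappa\sqrt\theta N$. Itô's formula gives

$$\tfrac d{dt}\mathbb E[XN]=\mathbb E[\tilde uN]-\kappa\,\mathbb E[XN]+\sqrt\theta.$$

Since $\mathbb E[XN]$ is bounded, the cost equals $\gamma_0-\kappa\theta+2\kappa^2\sqrt\theta\,\langle XN\rangle$.

The conditional mean of $N(t)$ given $\tilde W$ and $X(0)$ is $\sqrt\theta\int_0^te^{-\kappa(t-s)}d\tilde W(s)$. By Cauchy–Schwarz, $\mathbb E[XN]\le\sigma\sqrt{\theta/(2\kappa)}$. Taking $\kappa=2/(9\sigma^2)$ gives

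$$\gamma(\theta)\le\gamma_0-\frac{2\theta}{27\sigma^2}=\gamma_0-\frac{5\theta}{6\gamma_0^2}\le\gamma_0-0.24\,\theta.\qquad∎$$

## References

[1] X. Wang, X. Chen, T. Chen, L. Huang, and G. B. Giannakis, "Two-scale stochastic control for integrated multipoint communication systems with renewables," *IEEE Trans. Smart Grid*; arXiv:1602.08805.

[2] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," *IEEE Trans. Power Syst.*, 2016; arXiv:1405.7789.

[3] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285.

[4] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690.

[5] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, 2018.

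[6] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, 2014.

[7] K. Xu, "Necessity of future information in admission control," *Oper. Res.*, vol. 63, 2015.

[8] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, 2015.

[9] M. A. Lifshits and S. E. Nikitin, "Energy saving approximation of Wiener process under unilateral constraints," arXiv:2306.13305.

[10] D. Pollard, *A User's Guide to Measure Theoretic Probability*. Cambridge Univ. Press, 2002.

[11] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[12] P. Groeneboom and J. A. Wellner, "Computing Chernoff's distribution," *J. Comput. Graph. Statist.*, vol. 10, 2001.

[13] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: Fluctuations away from circular and parabolic barriers," *Ann. Probab.*, vol. 33, 2005.

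[14] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, 1998.

[15] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probab. Theory Related Fields*, vol. 81, 1989.
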